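# A sharp quadratic speed-up in halving time from proximal terms in the generalized alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liu, Zhang and Yao proved that the doubly proximal version of the generalized alternating direction method of multipliers (DP-GADMM) converges linearly when the subdifferentials are piecewise linear. They also reported that proximal terms made the method faster. We determine how large such a gain can be, for convex problems with a KKT point and solvable subproblems. Speed is measured by the halving time, which is the worst-case number of iterations needed to halve a sufficiently short step in the seminorm of the method.

If $\psi$ is the error bound constant, the classical ADMM has halving time $O(\psi^2)$. We obtain halving time $O(\psi)$, and a corresponding global linear rate, with fixed proximal terms. For this we add auxiliary variables, weighted according to $\psi$, which have no effect without proximal terms. No positive semidefinite proximal terms beat the order $\psi$ on any problem, so the speed-up is at most quadratic.

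For the constraint $x=y$ in dimension at least three there is a dichotomy. If the two proximal matrices sum to a multiple of the identity, the gain over ADMM with a retuned penalty is at most an absolute constant. Every other pair gives a quadratic speed-up over the optimally tuned GADMM on a family of quadratic programs.

**Keywords.** Generalized alternating direction method of multipliers; Proximal terms; Global linear convergence rate; Error bound; Piecewise linear multifunction.

## 1. Introduction

We study the separable convex program
$$\min\ \{f(x)+g(y)\}\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
where $A\in\mathbb R^{\ell\times n_1}$, $B\in\mathbb R^{\ell\times n_2}$, and $f,g$ are closed proper convex functions. Set constraints are included in $f$ and $g$ as indicator functions.

The alternating direction method of multipliers (ADMM) [1, 2], its generalized version (GADMM) [3], and the proximal versions of Fang et al. [4] are all instances of the scheme
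$$\left\{\begin{aligned}
x^{k+1}&\in\operatorname{argmin}\Big\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\Big\},\\
y^{k+1}&\in\operatorname{argmin}\Big\{g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|\alpha Ax^{k+1}+(1-\alpha)(b-By^k)+By-b\|^2+\tfrac12\|y-y^k\|_{G_2}^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha Ax^{k+1}+(1-\alpha)(b-By^k)+By^{k+1}-b\big).
\end{aligned}\right.\tag{1.2}$$
Here $\alpha\in(0,2)$, $\beta>0$ and $G_1,G_2\succeq0$. We call (1.2) the DP-GADMM. It is the GADMM if $G_1=G_2=0$, and the ADMM if in addition $\alpha=1$.

Yang and Han [5] proved linear convergence of the ADMM and of a proximal variant when $\partial f$ and $\partial g$ are piecewise linear multifunctions. Han, Sun and Zhang [6] treated the semi-proximal ADMM under calmness. Peng, Liu, Zhang and Yao [7] extended the result of [5] to (1.2) with positive definite proximal matrices. See [8] for recent results on conic programs. The estimates in [5–7] give contraction factors of the form $1-c/\psi^2$, where $\psi$ is an error bound constant. They show no benefit from proximal terms, and much work aims at making these terms as small as possible [9, 10]. However, the experiments in [7] led its authors to conclude that proximal terms can improve the rate.

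Iteration counts of order $\psi$ per digit are known for other algorithms, which restart an averaged or Halpern iteration [11, 12]; see also [13]. We ask what the stationary scheme (1.2) can achieve. In terms of the halving time and the constant $\psi_\beta$ defined in Section 2, and under the two conditions stated there, the answers are as follows.

1. The ADMM has halving time at most $5\psi_\beta^2$. After adding $\ell$ auxiliary variables that leave the GADMM unchanged, explicit proximal terms give halving time $O(\psi_\beta)$. One weight must be chosen of order $1/\psi_\beta$ (Theorem 3.1). For a class of quadratic $f$, no new variables are needed (Corollary 3.1).
2. On every problem, every choice of $\alpha,G_1,G_2$ has halving time at least $\psi_\beta/7$. Hence proximal terms can at best reduce the halving time to the order of its square root (Theorem 4.1). With the auxiliary variables, this bound is attained on all nondegenerate linear programs (Theorem 5.1).
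3. For the constraint $x=y$, if $G_1+G_2$ is a multiple of the identity, then on every convex problem the gain over the ADMM with an explicit new penalty is at most an absolute constant (Theorem 4.2). In dimension at least three, every other pair gives a quadratic speed-up on some quadratic programs, without auxiliary variables (Theorem 5.2).

The iteration in item 1 contains an exponentially averaged proximal center. This device was used by Zhang and Luo [14] for nonconvex problems. Here it arises from an ordinary proximal term, and we prove that it accelerates the convex case.

Section 2 contains the definitions and basic estimates. Section 3 proves the accelerated rate, and Section 4 proves the lower bounds. Section 5 gives the examples that attain the quadratic speed-up, and Section 6 concludes.

## 2. Preliminaries

We write $u=(x,y,\lambda)$, $\|x\|_G^2=x^\top Gx$, and $\Delta c_k=c_k-c_{k-1}$ for any sequence. Let $\mathcal U^*$ be the set of KKT points, defined by
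$$A^\top\lambda^*\in\partial f(x^*),\qquad B^\top\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b.$$
We assume throughout:

**Condition (i).** $\mathcal U^*$ is nonempty.

**Condition (ii).** The subproblems of each scheme under discussion have solutions from every current point.

Given (i), condition (ii) holds if $A$ and $B$ have full column rank. It also holds if $\partial f$ and $\partial g$ are piecewise linear, that is, if their graphs are finite unions of polyhedra. In that case the subproblems are piecewise linear-quadratic and bounded below.

The seminorm associated with (1.2) in [4, 7] is
$$\|u\|_H^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\frac1{\alpha\beta}\|\beta By+\lambda\|^2-2\langle By,\lambda\rangle.\tag{2.1}$$
The last two terms together are positive definite in $(By,\lambda)$. A step from $u$ to $u^+$ is characterized by the linear equations
$$\begin{aligned}
w&=Ax^++By-b,& \lambda^+&=\lambda-\alpha\beta w-\beta B(y^+-y),\\
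\xi&=A^\top(\lambda-\beta w)-G_1(x^+-x),\qquad&\zeta&=B^\top\lambda^+-G_2(y^+-y),
\end{aligned}\tag{2.2}$$
together with $\xi\in\partial f(x^+)$ and $\zeta\in\partial g(y^+)$. The next identity underlies the estimates of [4].

**Lemma 2.1.** Any vectors that satisfy (2.2) with $b=0$ satisfy
$$\|u\|_H^2-\|u^+\|_H^2=\|x^+-x\|_{G_1}^2+\|y^+-y\|_{G_2}^2+(2-\alpha)\beta\|w\|^2+2\langle\xi,x^+\rangle+2\langle\zeta,y^+\rangle .$$

*Proof.* Put $q=-By$ and $z=\beta q-\lambda$. Then $Ax^+=q+w$ and $z^+=z+\alpha\beta w$. Therefore
$$\langle\lambda-\beta w,Ax^+\rangle+\langle\lambda^+,By^+\rangle=\langle q,\lambda\rangle-\langle q^+,\lambda^+\rangle-\langle z,w\rangle-\beta\|w\|^2 .$$
Now substitute $2\langle z,w\rangle=(\|z^+\|^2-\|z\|^2)/(\alpha\beta)-\alpha\beta\|w\|^2$. Finally use
$$2\langle G_1(x^+-x),x^+\rangle=\|x^+\|_{G_1}^2-\|x\|_{G_1}^2+\|x^+-x\|_{G_1}^2$$
and the same identity for $G_2$. ∎

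We apply the lemma to the difference of two steps. The last two terms are then nonnegative by monotonicity, so the iteration is nonexpansive in $\|\cdot\|_H$. In particular, $\|u^k-u^*\|_H$ is nonincreasing for $u^*\in\mathcal U^*$, and so are the step lengths
$$v_k=\|u^k-u^{k-1}\|_H,\qquad k\ge1.$$

**Definition 2.1.** The *halving time* $N(\alpha,\beta,G_1,G_2)$ is the least integer $N\ge1$ for which there is $\varepsilon>0$ such that every sequence of (1.2) with $v_1\le\varepsilon$ has $v_{N+1}\le v_1/2$. It is $\infty$ if there is no such integer. We put
$$N_0(\beta)=N(1,\beta,0,0),\qquad N_{\rm opt}=\min_{\alpha,\beta}N(\alpha,\beta,0,0).$$

Tails of a sequence are again sequences of (1.2), so $v_1\le\varepsilon$ implies $v_{jN+1}\le2^{-j}v_1$ for all $j$. Thus the halving time governs stopping rules based on the relative step length, a type of rule also used in [7].

**Definition 2.2.** A *test point* is a quadruple $(x,y,\mu,\eta)$ with $A^\top\mu\in\partial f(x)$ and $B^\top\eta\in\partial g(y)$. Its residual $r$ and distance $d$ are given by
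$$r^2=\beta\|Ax+By-b\|^2+\tfrac1\beta\|\mu-\eta\|^2,\qquad d^2=\inf_{u^*\in\mathcal U^*}\Big\{\beta\|B(y-y^*)\|^2+\tfrac1\beta\|\eta-\lambda^*\|^2\Big\}.$$
The *error bound constant* $\psi_\beta$ is the infimum of all $\psi\ge1$ such that, for some $\varepsilon>0$, every test point with $r\le\varepsilon$ has $d\le\psi r$.

The point $(x,y,\eta)$ satisfies the KKT system up to the perturbation $(A^\top(\mu-\eta),0,Ax+By-b)$. Robinson [15] proved that piecewise linear multifunctions are locally upper Lipschitz. Hence $\psi_\beta<\infty$ when $\partial f$ and $\partial g$ are piecewise linear. Note also that if $d\le\psi r$ whenever $r\le\varepsilon$, then for every $R>0$,
$$d\le\max\{\psi,R/\varepsilon\}\,r\quad\text{whenever } d\le R.\tag{2.3}$$

Replacing $(A,B,b,\lambda,\beta)$ by $(tA,tB,tb,\lambda/t,\beta/t^2)$ changes none of these quantities. We use this to normalize one penalty parameter to $1$.

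The standard error bound argument of [5–7] takes the following form.

**Lemma 2.2.** $N_0(\beta)\le5\psi_\beta^2$.

*Proof.* Let $\beta=1$ and $\psi>\psi_\beta$, and let $w_k$ be the vector $w$ of the $k$th step. The test point $(x^1,y^1,\lambda^0-w_1,\lambda^1)$ has $r=v_1$. So $\operatorname{dist}_H(u^1,\mathcal U^*)\le\psi v_1$ if $v_1$ is small. For $k\ge2$, monotonicity of $\partial g$ gives
$$v_k^2=\|w_k\|^2-2\langle B\Delta y^k,\Delta\lambda^k\rangle\le\|w_k\|^2.$$
By Lemma 2.1, $Nv_{N+1}^2\le\sum_{k\ge2}\|w_k\|^2\le\psi^2v_1^2$. Take $N=\lfloor4\psi_\beta^2\rfloor+1$ and $\psi$ close to $\psi_\beta$. ∎

## 3. The accelerated linear convergence rate of the DP-GADMM

For $\theta\in(0,1]$, consider the *extended problem*
$$\min\ \Big\{f(x)+\tfrac{\theta\beta}2\|Ax-a\|^2+g(y)\Big\}\quad\text{s.t.}\quad Ax+By=b,\tag{3.1}$$
whose first block is $(x,a)$ with $a\in\mathbb R^\ell$. Without proximal terms, the first subproblem sets $a=Ax$. So the GADMM generates the same $(x^k,y^k,\lambda^k)$ for (3.1) as for (1.1). The KKT points and test points of (3.1) are those of (1.1) with $a=Ax$. Hence $N_{\rm opt}$ and $\psi_\beta$ are unchanged.

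In this section $\{u^k\}$ is generated by the DP-GADMM for (3.1) with
$$\alpha=1,\qquad G_1=\beta\begin{pmatrix}A^\top A&0\\0&I\end{pmatrix},\qquad G_2=\beta B^\top B.\tag{3.2}$$
These matrices are positive definite if $A$ and $B$ have full column rank. We put $d_0=\operatorname{dist}_H(u^0,\mathcal U^*)$. This number does not depend on $\theta$, and $v_1\le2d_0$.

Normalize $\beta=1$ and write $p_k=Ax^k$, $q_k=b-By^k$, $\lambda_k=\lambda^k$, $a_k=a^k$ and $s_k=p_k-a_k$. By (2.2), for $k\ge1$,
$$\Delta a_k=\theta s_k,\qquad\Delta\lambda_k=q_k-p_k,\qquad w_k=\Delta q_k-\Delta\lambda_k.\tag{3.3}$$
Moreover, $(x^k,y^k,\mu_k,\eta_k)$ is a test point of (1.1), where
$$\mu_k=\lambda_k-\Delta p_k-\Delta a_k-\Delta q_k,\qquad\eta_k=\lambda_k+\Delta q_k.\tag{3.4}$$
In the variables $(p,a,q,\lambda)$, the squared seminorm of a difference is $\|p\|^2+\|a\|^2+2\|q\|^2+\|\lambda\|^2$.

The usual analysis bounds $\sum v_k^2$ by a multiple of $d_0^2$. The following stronger estimate is the source of the acceleration. It needs no error bound.

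**Lemma 3.1.** $\displaystyle\sum_{k\ge1}v_k^2\le50\Big(\theta d_0^2+\frac{v_1^2}\theta\Big).$

*Proof.* Fix $u^*\in\mathcal U^*$, and put $p^*=Ax^*$, $D=\|u^0-u^*\|_H$ and $\Omega=\theta D^2+v_1^2/\theta$. Then $v_1^2\le\Omega$ and $Dv_1\le\Omega/2$.

We first bound the primal increments. In Lemma 2.1, the quadratic term of (3.1) contributes $2\theta$ times the squared difference of the values of $s$. Comparing step $k$ with $u^*$, and then with step $k-1$, we get
$$\|u^{k-1}-u^*\|_H^2-\|u^k-u^*\|_H^2\ge2\theta\|s_k\|^2\qquad(k\ge1),$$
$$v_{k-1}^2-v_k^2\ge2\theta\|\Delta s_k\|^2+\|\Delta w_k\|^2+\|\Delta^2q_k\|^2\ge2\theta\|\Delta s_k\|^2+\tfrac12\|\Delta^2\lambda_k\|^2\qquad(k\ge2).$$
Summation gives
$$\sum_{k\ge1}\|\Delta a_k\|^2\le\frac{\theta D^2}2,\qquad\sum_{k\ge2}\|\Delta s_k\|^2\le\frac{v_1^2}{2\theta},\qquad\sum_{k\ge2}\|\Delta^2\lambda_k\|^2\le2v_1^2 .$$
For $k\ge2$ we have $\Delta p_k=\Delta a_k+\Delta s_k$ and $\Delta q_k=\Delta p_k+\Delta^2\lambda_k$. So $\sum_{k\ge2}\|\Delta p_k\|^2\le\Omega$ and $\sum_{k\ge2}\|\Delta q_k\|^2\le6\Omega$. With
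$$\Pi_k^2=\|\Delta p_k\|^2+\|\Delta a_k\|^2+2\|\Delta q_k\|^2,$$
we obtain $\sum_{k\ge1}\Pi_k^2\le15\Omega$.

The dual increments are controlled by the Lagrangian. For $k\ge1$ let
$$\mathcal L_k=f(x^k)+g(y^k)-\langle\lambda_k,p_k-q_k\rangle-f(x^*)-g(y^*).$$
By (3.4) and the Cauchy–Schwarz inequality, all $P,Q\in\mathbb R^\ell$ satisfy
$$|\langle\mu_k-\lambda_k,P\rangle-\langle\eta_k-\lambda_k,Q\rangle|\le2\Pi_k\big(\|P\|^2+2\|Q\|^2\big)^{1/2}.$$
For $k\ge2$, the subgradient inequalities at $x^{k-1}$ and $y^{k-1}$ therefore give
$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&\ge\|\Delta\lambda_k\|^2+\langle\mu_{k-1}-\lambda_{k-1},\Delta p_k\rangle-\langle\eta_{k-1}-\lambda_{k-1},\Delta q_k\rangle\\&\ge\|\Delta\lambda_k\|^2-2\Pi_{k-1}\Pi_k .\end{aligned}$$
The subgradient inequalities at $(x^k,y^k)$ and at $(x^*,y^*)$ give, respectively,
$$\mathcal L_k\le\langle\mu_k-\lambda_k,p_k-p^*\rangle-\langle\eta_k-\lambda_k,q_k-p^*\rangle\le2v_1D,\qquad\mathcal L_k\ge\langle\lambda_k-\lambda^*,\Delta\lambda_k\rangle\ge-v_1D .$$
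Hence $\sum_{k\ge1}\|\Delta\lambda_k\|^2\le v_1^2+3v_1D+30\Omega\le33\Omega$. Since $v_k^2=\Pi_k^2+\|\Delta\lambda_k\|^2$, the lemma follows by taking the infimum over $u^*$. ∎

**Lemma 3.2.** Suppose that $d\le\psi r$ for all test points with $d\le3d_0$ and $r\le2v_1$. Then
$$\operatorname{dist}_H(u^{k-1},\mathcal U^*)\le\Big(4\psi+\frac{7}{2\theta}\Big)v_k,\qquad k\ge1 .$$

*Proof.* The test point (3.4) has
$$r^2=\|\Delta\lambda_k\|^2+\|\Delta p_k+\Delta a_k+2\Delta q_k\|^2\le4v_k^2,\qquad d\le d_0+v_k\le3d_0 .$$
So $d\le2\psi v_k$. By (3.3) and (3.4),
$$(p_k,a_k,q_k,\lambda_k)=(q_k,q_k,q_k,\eta_k)-(\Delta\lambda_k,\Delta\lambda_k,0,\Delta q_k)-(0,\Delta a_k/\theta,0,0).$$
Thus $\operatorname{dist}_H(u^k,\mathcal U^*)\le2d+\sqrt2\,v_k+v_k/\theta$. Add $v_k$ and use $\theta\le1$. ∎

**Theorem 3.1.** Let $\psi_\beta<\infty$, and let $\{u^k\}$ be generated by the DP-GADMM for (3.1) with the parameters (3.2).

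(a) For every starting point there is $\psi\ge1$, independent of $\theta$, that satisfies the hypothesis of Lemma 3.2. For any $\psi$ satisfying that hypothesis, and $N=\lfloor6400(\theta\psi^2+1/\theta)\rfloor$, we have for all $k\ge1$
$$v_{k+N}\le\tfrac12v_k,\qquad\operatorname{dist}_H(u^k,\mathcal U^*)\le4\Big(\psi+\frac1\theta\Big)2^{-\lfloor k/N\rfloor}v_1 .$$
In particular, $\theta=1/\psi$ gives $N\le12800\,\psi$.

(b) For $\theta=1/\psi_\beta$, the halving time is at most $13000\,\psi_\beta$.

*Proof.* The existence of $\psi$ follows from (2.3) with $R=3d_0$. Apply Lemma 3.1 to the sequence starting at $u^{k-1}$, and then Lemma 3.2:
$$(N+1)v_{k+N}^2\le\sum_{j\ge k}v_j^2\le50\Big(\theta\Big(4\psi+\frac7{2\theta}\Big)^2+\frac1\theta\Big)v_k^2\le1600\Big(\theta\psi^2+\frac1\theta\Big)v_k^2 .$$
This proves the first inequality. The second follows from it and Lemma 3.2. For (b), note that any $\psi>\psi_\beta$ satisfies the hypothesis of Lemma 3.2 once $v_1$ is small. ∎

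Some problems already contain the auxiliary variables.

**Corollary 3.1.** Let $\psi_\beta<\infty$ and $f(x)=\frac12x^\top Fx+c^\top x$, where $F\succeq0$ is positive definite on an $\ell$-dimensional subspace of $\ker A$. This holds, for example, if $F\succ0$ and $n_1\ge2\ell$. Then there are $G_1,G_2\succeq0$ with $N(1,\beta,G_1,G_2)\le13000\,\psi_\beta$ for problem (1.1) itself.

*Proof.* Let $\theta=1/\psi_\beta$, and choose $Z\in\mathbb R^{n_1\times\ell}$ with $AZ=0$ and $Z^\top FZ=\theta\beta I$. Every $x$ can be written uniquely as $x=x'+Z(s-Z^\top c/(\theta\beta))$ with $Z^\top Fx'=0$. Then $Ax=Ax'$ and
$$f(x)=f(x')+\tfrac{\theta\beta}2\|s\|^2+\text{const}.$$
In the affine coordinates $(x',a)$ with $a=Ax'-s$, the problem has the form (3.1). Apply Theorem 3.1(b). In the original coordinates, (3.2) reads $G_1=\beta(A^\top A+\tilde A^\top\tilde A)$ with $\tilde A=A-Z^\top F/(\theta\beta)$. ∎

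**Remark 3.1.** In Theorem 3.1 the number of iterations per digit is linear in the error bound constant, whereas the estimates of [5–7] are quadratic in it. This matches the order of the restarted methods [11, 12], with no restarts and no varying parameters. The numerical constants have not been optimized.

**Remark 3.2.** Without any error bound, Lemma 3.1 gives $v_{k+n}^2\le\frac14(v_k^2+\theta^2d_0^2)$ for $n=\lfloor200/\theta\rfloor$. For a large prescribed horizon $K$, the choice $\theta=200(\log_2K)/K$ then gives $v_{K+1}=O(d_0\log K/K)$. The general bound on the step length in [4] has order $K^{-1/2}$, and Halpern-type schemes attain the order $1/K$ [13].

## 4. Lower bounds for the DP-GADMM

We first consider arbitrary proximal terms.

**Theorem 4.1.** For all $\alpha\in(0,2)$, $\beta>0$ and $G_1,G_2\succeq0$,
$$\psi_\beta\le7N(\alpha,\beta,G_1,G_2),\qquad N_{\rm opt}\le N_0(\beta)\le245\,N(\alpha,\beta,G_1,G_2)^2 .$$

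*Proof.* Let $\beta=1$, and assume that $N=N(\alpha,1,G_1,G_2)$ is finite. Take a test point $(x,y,\mu,\eta)$, and put $\pi=Ax+By-b$ and $\kappa=\eta-\mu$. Then $r^2=\|\pi\|^2+\|\kappa\|^2$. Start (1.2) at $u^0=(x,y,\eta)$.

*The first step is short.* In this step $A\Delta x=w-\pi$. Monotonicity of $\partial f$ and $\partial g$ gives
$$\|\Delta x\|_{G_1}^2\le\langle w-\pi,\kappa-w\rangle\le\tfrac12r^2-\tfrac12\|w\|^2,\qquad\|\Delta y\|_{G_2}^2\le\langle B\Delta y,\Delta\lambda\rangle .$$
Hence
$$v_1^2=\|\Delta x\|_{G_1}^2+\|\Delta y\|_{G_2}^2+\alpha\|w\|^2-2\langle B\Delta y,\Delta\lambda\rangle\le2r^2 .$$

*The starting point is close to $\mathcal U^*$.* If $r$ is small enough, then $\sum v_k\le2Nv_1$. So $\|u^k-u^\infty\|_H\to0$ for some $u^\infty$. By nonexpansiveness, a successor $u'$ of $u^\infty$ has $\|u'-u^\infty\|_H=0$. By (2.1) and (2.2), this makes $u'$ a KKT point. Thus
$$\operatorname{dist}_H(u^0,\mathcal U^*)\le2\sqrt2\,Nr.\tag{4.1}$$

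*Comparison of distances.* Assume $d\ge3r$. For $u^*\in\mathcal U^*$, put $\tilde y=B(y-y^*)$, $\tilde\eta=\eta-\lambda^*$ and $D^2=\|\tilde y\|^2+\|\tilde\eta\|^2\ge d^2$. Monotonicity gives $\langle\tilde y,\tilde\eta\rangle\ge0$ and $\langle\pi-\tilde y,\tilde\eta-\kappa\rangle\ge0$. Therefore $0\le\langle\tilde y,\tilde\eta\rangle\le rD+r^2/2$, and
$$\alpha\|u^0-u^*\|_H^2\ge D^2+2(1-\alpha)\langle\tilde y,\tilde\eta\rangle\ge D^2-2rD-r^2\ge(d-3r)^2 .$$
Together with (4.1), this shows that $d\le(4N+3)r$ for all test points with small $r$. So $\psi_\beta\le7N$. Lemma 2.2 gives the second assertion. ∎

**Corollary 4.1.** Let $\psi_\beta<\infty$. For the extended problem with $\theta=1/\psi_\beta$, and for every problem in Corollary 3.1,
$$\psi_\beta/7\le\min_{\alpha,G_1,G_2}N(\alpha,\beta,G_1,G_2)\le13000\,\psi_\beta .$$

Next we consider proximal terms of the form
$$G_1=\beta A^\top S_1A,\qquad G_2=\beta B^\top S_2B,\qquad S_1,S_2\succeq0,\qquad S_1+S_2=\gamma I.\tag{4.2}$$
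We compare them with the ADMM with penalty $\beta'=\beta\sqrt{1+\alpha\gamma}$. We shall resample a slow ADMM sequence into an approximate DP-GADMM sequence, and show that an exact sequence stays close to it. In the rest of this section, $\lesssim$ and $O(\cdot)$ hide absolute constants only.

Normalize $\beta'=1$, and put $h=\alpha\beta$, $\sigma=\beta-h$ and $M_i=h\beta S_i$. Then
$$0<h<2\beta\le2,\qquad|\sigma|<1,\qquad M_1+M_2=(1-\beta^2)I,\qquad\sigma^2+h(2\beta-h)=\beta^2 .$$
Let $p_k=Ax^k$, $q_k=b-By^k$, $z_k=\beta q_k-\lambda^k$ and $w_k=p_k-q_{k-1}$. The equations (2.2) become
$$\begin{aligned}\Delta z_k&=hw_k,\\ z_k&=-\mu_k+\beta q_{k-1}-\sigma w_k-M_1\Delta p_k/h,\\ z_k&=-\eta_k+\beta q_k+M_2\Delta q_k/h,\end{aligned}\tag{4.3}$$
where $(x^k,y^k,\mu_k,\eta_k)$ is a test point. On differences, $h\|\cdot\|_H^2$ becomes the following quadratic form in $U=(p,q,z)$:
$$|U|_*^2=\|p\|_{M_1}^2+\|q\|_{M_2}^2+\|z-hq\|^2+h(2\beta-h)\|q\|^2 .$$
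It satisfies
$$|U|_*\lesssim\|U\|,\qquad\|M_1p\|\le|U|_*,\qquad\|(I-M_1)q\|\le|U|_*+\|\sigma q\|.\tag{4.4}$$
Lemma 2.1, with $A=I$, $B=-I$ and $G_i=M_i/h$, shows that any vectors satisfying the linear equations (4.3) satisfy
$$|U_{k-1}|_*^2-|U_k|_*^2\ge\|\Delta q_k\|_{M_2}^2+2h\big(\langle p_k,\mu_k\rangle-\langle q_k,\eta_k\rangle\big).\tag{4.5}$$

Now fix an ADMM sequence with penalty $1$, and mark its quantities with a bar. For $j\ge1$ its test points satisfy $\bar\eta_j=\bar\lambda^j$ and
$$\bar p_j=\bar q_j-\Delta\bar\eta_j,\qquad\bar\mu_j=\bar\eta_j-\Delta\bar q_j,\tag{4.6}$$
where we also set $\bar\eta_0=\bar\lambda^0$. Put $V_j=(\bar q_j,\bar\eta_j)$, so that $\bar v_j=\|\Delta V_j\|$. Let $v=\bar v_1$ and
$$W_j=\|V_{j+1}-V_j\|^2+\|V_{j+2}-V_j\|^2,\qquad\delta_j=W_{j-1}-W_j .$$

**Lemma 4.1.** We have $\delta_j\ge0$ and $\sum_{j\ge1}\delta_j\le5v^2$. For $j\ge1$ and $i\in\{1,2\}$, the numbers
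$$\langle\bar p_{j+i}-\bar p_j,\bar\mu_{j+i}-\bar\mu_j\rangle\qquad\text{and}\qquad-\langle\bar q_{j+i}-\bar q_j,\bar\eta_{j+i}-\bar\eta_j\rangle$$
lie in $[0,\delta_j/2]$. Moreover, $\|\Delta^2V_{j+2}\|^2\le\delta_j+\delta_{j+1}$.

*Proof.* Apply Lemma 2.1 to the difference of steps $j+i$ and $j$, for $i=1,2$, and add the results. This writes $\delta_j$ as the sum of the two terms $\|\bar w_{j+i}-\bar w_j\|^2$ and twice the four displayed numbers, which are nonnegative. Also $W_0\le5v^2$. This proves all but the last assertion.

Since $\bar w_j=\Delta\bar q_j-\Delta\bar\eta_j$, we have
$$\|\Delta^2V_{j+2}\|^2=\|\bar w_{j+2}-\bar w_{j+1}\|^2+2\langle\Delta^2\bar q_{j+2},\Delta^2\bar\eta_{j+2}\rangle .$$
The first term is at most $\delta_{j+1}$. The inner product equals
$$2\langle\Delta\bar q_{j+2},\Delta\bar\eta_{j+2}\rangle+2\langle\Delta\bar q_{j+1},\Delta\bar\eta_{j+1}\rangle-\langle\bar q_{j+2}-\bar q_j,\bar\eta_{j+2}-\bar\eta_j\rangle,$$
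which is at most $\delta_j/2$. ∎

Extend each of the sequences $\bar p,\bar q,\bar\mu,\bar\eta$ to real times by $c(t)=\sum_j\phi(t-j)c_j$, where $\phi$ is the centered quadratic B-spline. Then $c$ is continuously differentiable, and:

- $c(t)$ is a convex combination of three consecutive terms;
- $c'(t)$ is a convex combination of two first differences;
- $c''(t)=\Delta^2c_{j+1}$ for $|t-j|<1/2$.

The relations (4.6) carry over to real $t\ge3$, with $\Delta c(t)=c(t)-c(t-1)$.

Fix $t_0\ge11$ and let $t_k=t_0+kh$. We sample the two blocks at different times:
$$(\hat p_k,\hat\mu_k)=(\bar p,\bar\mu)(t_k+\sigma),\qquad(\hat q_k,\hat\eta_k)=(\bar q,\bar\eta)(t_k),\qquad\hat w_k=\hat p_k-\hat q_{k-1}.$$
Let $z_k^f$ and $z_k^g$ be the right-hand sides of the second and third equations of (4.3), evaluated at these samples. Define
$$\hat z_k=(I-M_1)z_k^f+M_1z_k^g,\qquad\hat U_k=(\hat p_k,\hat q_k,\hat z_k).$$
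The defects in (4.3) are measured by
$$e_k=z_k^f-z_k^g,\qquad e_k^0=\Delta\hat z_k/h-\hat w_k .$$
Finally, put $\rho_k^2=\sum_{|j-t_k|\le10}\delta_j$ and $Z_j=(\bar q_j,\bar q_j,\beta\bar q_j-\bar\eta_j)$.

**Lemma 4.2.** For $k\ge1$ we have $\|e_k\|+\|e_k^0\|\lesssim\rho_k$. For $k\ge0$ and $|j-t_k|\le2$ we have $\|\hat U_k-Z_j\|\lesssim v$.

*Proof.* Let $Q,\Lambda,Q',\Lambda'$ be the values of $\bar q,\bar\eta$ and their derivatives at $t_k$. Write $\approx$ for equality up to $O(\rho_k)$. By Lemma 4.1, $\bar q''\approx0$ and $\bar\eta''\approx0$ on $[t_k-6,t_k+1]$. By (4.6), for $-5\le s\le1$,
$$\bar p(t_k+s)\approx Q+sQ'-\Lambda',\qquad\bar\mu(t_k+s)\approx\Lambda+s\Lambda'-Q'.$$
At the same times, $\bar p'\approx Q'$, $\bar\mu'\approx\Lambda'$ and $\bar p''\approx0$.

Difference quotients are means of derivatives. So the first difference quotients of $\hat p,\hat q$ that occur below are $\approx Q'$, and those of $\hat\mu,\hat\eta$ are $\approx\Lambda'$. Likewise $\Delta^2\hat p_k/h^2\approx0$ and $\Delta^2\hat q_k/h^2\approx0$. Using $\sigma+h=\beta$, we obtain $\hat w_k\approx\beta Q'-\Lambda'$, $\Delta\hat w_k/h\approx0$, and
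$$\begin{aligned}z_k^g&\approx\beta Q-\Lambda+M_2Q',\\
z_k^f&\approx-(\Lambda+\sigma\Lambda'-Q')+\beta(Q-hQ')-\sigma(\beta Q'-\Lambda')-M_1Q'\\&=\beta Q-\Lambda+\big((1-\beta^2)I-M_1\big)Q'.\end{aligned}$$
These expressions agree because $M_1+M_2=(1-\beta^2)I$. Hence $e_k\approx0$. The same estimates give
$$\Delta z_k^f/h\approx\beta Q'-\Lambda'\approx\Delta z_k^g/h,$$
so $e_k^0\approx0$. The last assertion follows from the displayed expansions, since $\rho_k\lesssim v$ and $\|\Delta V_j\|\le v$ for all $j$. ∎

Start the DP-GADMM at a point with $U_0=\hat U_0$. This is possible because $\hat p_0\in\operatorname{range}A$ and $\hat q_0\in b-\operatorname{range}B$.

**Lemma 4.3.** Let $K\ge1$ and $S^2=h\sum_{k=1}^K\rho_k^2$. Then
$$\max_{k\le K}|U_k-\hat U_k|_*^2\lesssim(Kh+1)S^2 .$$

*Proof.* A tilde denotes an exact quantity minus its hatted counterpart. Put
$$\Gamma_k^f=\langle\tilde p_k,\tilde\mu_k\rangle,\qquad\Gamma_k^g=-\langle\tilde q_k,\tilde\eta_k\rangle,\qquad D_k=\|\Delta\tilde q_k\|_{M_2}^2+2h|\Gamma_k^g|,$$
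$$Y=\max_{k\le K}|\tilde U_k|_*^2+\sum_{k=1}^KD_k .$$
Let $\omega_j$ be the spline weights in $(\hat p_k,\hat\mu_k)$. As in the transportation formula of [16],
$$\Gamma_k^f=\sum_j\omega_j\langle p_k-\bar p_j,\mu_k-\bar\mu_j\rangle-\tfrac12\sum_{i,j}\omega_i\omega_j\langle\bar p_i-\bar p_j,\bar\mu_i-\bar\mu_j\rangle\ge-\rho_k^2,$$
by monotonicity and Lemma 4.1. In the same way $\Gamma_k^g\ge-\rho_k^2$, and hence $\Gamma_k^g\ge|\Gamma_k^g|-2\rho_k^2$.

The differences satisfy (4.3) exactly after the three replacements
$$\tilde z_{k-1}\to\tilde z_{k-1}-he_k^0,\qquad\tilde\mu_k\to\tilde\mu_k-M_1e_k,\qquad\tilde\eta_k\to\tilde\eta_k+(I-M_1)e_k .$$
So (4.5), (4.4) and Lemma 4.2 give
$$|\tilde U_k|_*^2-|\tilde U_{k-1}|_*^2+D_k\lesssim h\rho_k\big(\rho_k+\sqrt Y+\|\sigma\tilde q_k\|\big).$$
Since $\tilde U_0=0$, summation and the Cauchy–Schwarz inequality yield
$$Y\lesssim S^2+S\Big(KhY+h\sum_{k=1}^K\|\sigma\tilde q_k\|^2\Big)^{1/2}.\tag{4.7}$$

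To bound the last sum, take the inner product of the third equation for the differences with $\sigma\tilde q_k$:
$$\|\sigma\tilde q_k\|^2=\langle\sigma\tilde q_k,\tilde z_k-h\tilde q_k\rangle+\sigma\langle(I-M_1)\tilde q_k,e_k\rangle-\sigma\Gamma_k^g-\frac\sigma h\langle\tilde q_k,M_2\Delta\tilde q_k\rangle .$$
By (4.4), the first two terms on the right sum to at most $\frac12\|\sigma\tilde q_k\|^2+O(Y+\rho_k^2)$. Also
$$0\le2\sum_{k=1}^K\langle\tilde q_k,M_2\Delta\tilde q_k\rangle=\|\tilde q_K\|_{M_2}^2+\sum_{k=1}^K\|\Delta\tilde q_k\|_{M_2}^2\le Y .$$
Hence $h\sum_{k=1}^K\|\sigma\tilde q_k\|^2\lesssim(Kh+1)Y+S^2$. Now (4.7) gives $Y\lesssim S^2+S\sqrt{(Kh+1)Y}$, and the lemma follows. ∎

**Theorem 4.2.** There is an absolute constant $c>0$ such that, for every problem (1.1), all $\alpha\in(0,2)$ and $\beta>0$, and all proximal terms of the form (4.2),
$$N(\alpha,\beta,G_1,G_2)\ge c\,N_0\big(\beta\sqrt{1+\alpha\gamma}\big).$$

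*Proof.* Let $N$ be the left-hand side, and assume it is finite. Since $N\ge1$, it suffices to prove $N\gtrsim n$ for every integer $n<N_0(\beta')$ that exceeds a suitable absolute constant. For such $n$ there are ADMM sequences with $v=\bar v_1$ arbitrarily small and $\bar v_{n+1}>v/2$. Put $m=\lfloor c_1\sqrt n\rfloor$ and $L=\lfloor c_2n\rfloor$. The small absolute constants $c_1$ and $c_2$ are chosen below, in this order.

*A long interval with little loss.* Split $\{1,\dots,n\}$ into blocks of $L+21$ indices. By Lemma 4.1, some block $[t_0-10,t_0+L+10]$ has $\sum\delta_j\lesssim v^2L/n$. Use this $t_0$ in the construction above, and let $K=\lfloor L/h\rfloor$. Each $\delta_j$ enters $S^2$ with weight at most $22$. Lemma 4.3 therefore gives
$$\max_{k\le K}|U_k-\hat U_k|_*\lesssim vL/\sqrt n\le c_2\sqrt n\,v.\tag{4.8}$$
Lemma 4.3 with $K=1$, together with Lemma 4.2, also gives $|\Delta U_1|_*\le C_0v$ for an absolute constant $C_0\ge1$.

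*A nearly straight piece in its second half.* In the same way, some $m$ consecutive indices $j_0,\dots,j_0+m-1$ in $[t_0+L/2,\,t_0+L-3]$ have $\sum\delta_j\lesssim v^2m/n$. By Lemma 4.1 and the Cauchy–Schwarz inequality,
$$|\Delta Z_{j_0+i}-\Delta Z_{j_0+1}|_*\lesssim vm/\sqrt n\le c_1v\qquad(1\le i\le m).$$
Moreover,
$$|\Delta Z_{j_0+1}|_*^2=\bar v_{j_0+1}^2-2\sigma\langle\Delta\bar q_{j_0+1},\Delta\bar\eta_{j_0+1}\rangle\ge v^2/4-\delta_{j_0},$$
and $\delta_{j_0}\lesssim c_1v^2$. For small $c_1$, it follows that $|Z_{j_0+m}-Z_{j_0}|_*\ge mv/4$.

*The exact sequence is still moving there.* Let $k'$ and $k''$ be the first indices with $t_{k'}\ge j_0$ and $t_{k''}\ge j_0+m$. Then
$$k'\ge L/(2h),\qquad k''\le K,\qquad k''-k'\le2m/h .$$
By Lemma 4.2 and (4.8), $|U_{k''}-U_{k'}|_*\ge mv/8$ if $c_2$ is small and $n$ is large. The step lengths are nonincreasing, so $|\Delta U_{k'+1}|_*\ge hv/16$.

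For $v$ small enough, the definition of $N$ applies to this sequence and gives $h/16\le2^{-\lfloor k'/N\rfloor}C_0$. Since $h<2$,
$$k'/N\le1+\log_2(16C_0/h)\lesssim1/h .$$
Thus $N\gtrsim hk'\ge L/2\gtrsim n$. ∎

**Remark 4.1.** With $\gamma=0$, Theorem 4.2 shows that relaxation alone improves the halving time by at most an absolute constant, on every convex problem.

**Remark 4.2.** The comparison on correlation matrices in [7] uses $A=I$, $B=-I$, $\beta=1$ and $G_1=G_2=2I$. This is (4.2) with $\gamma=4$. Up to an absolute factor in halving time, the ADMM with penalty $\sqrt{1+4\alpha}$ does at least as well.

## 5. Examples with a quadratic speed-up

In this section the constraint is $x-y=0$. The next lemma restates the known rate for two subspaces [17, 18] in the form we need.

**Lemma 5.1.** Let $(x^*,x^*,\lambda^*)$ be a KKT point, let $\mathbf e_1,\mathbf e_2$ be orthonormal, and let $\tau>0$. Suppose that, for all sufficiently small real $s,t$,
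$$\lambda^*+t(\mathbf e_2-\tau\mathbf e_1)\in\partial f\big(x^*+s(\mathbf e_1+\tau\mathbf e_2)\big),\qquad-\lambda^*-t\mathbf e_2\in\partial g(x^*+s\mathbf e_1).$$
Then $N_{\rm opt}\ge\tau^{-2}$.

*Proof.* Work in the plane spanned by $\mathbf e_1,\mathbf e_2$. Let $P$ and $P_1$ be the orthogonal projections onto the lines spanned by $\mathbf e_1+\tau\mathbf e_2$ and by $\mathbf e_1$. For a small $z\neq0$ in the plane, start the GADMM at
$$y=x^*+P_1z,\qquad\lambda=\lambda^*-\beta(I-P_1)z .$$
By (2.2), $x^+=x^*+P(2P_1-I)z$, and $(y^+,\lambda^+)$ has the same form with
$$z^+=\big(1-\tfrac\alpha2\big)z+\tfrac\alpha2(2P-I)(2P_1-I)z .$$
The product of the two reflections is a rotation by $2\arctan\tau$. So the map $z\mapsto z^+$ multiplies all lengths by $\varrho<1$, where
$$\varrho^2=1-\frac{\alpha(2-\alpha)\tau^2}{1+\tau^2}\ge\frac1{1+\tau^2}.$$
Since $v_k^2=\beta\|\Delta z_k\|^2/\alpha$, we have $v_{k+1}=\varrho v_k>0$. Halving in $N$ steps requires $(1+\tau^2)^N\ge4$, and so $N\ge\tau^{-2}$. ∎

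Consider the linear program $\min\{c^\top x: Ex=b_0,\ x\ge0\}$. Let $f(x)=c^\top x$ on $\{Ex=b_0\}$, with $f=+\infty$ elsewhere, and let $g$ be the indicator of the nonnegative orthant. Call the program *nondegenerate* if it has an optimal basis $\mathcal B$ with positive basic variables and positive reduced costs on the complement $\mathcal N$.

**Theorem 5.1.** For a nondegenerate linear program, let $\chi=\|E_{\mathcal B}^{-1}E_{\mathcal N}\|$ and assume $\chi>0$. Then $N_{\rm opt}\ge\chi^2$. On the extended problem with $\theta=(1+\chi^2)^{-1/2}$ and any $\beta>0$, the DP-GADMM with $\alpha=1$, $G_1=\beta I$ and $G_2=\beta I$ has halving time at most $12800\sqrt{1+\chi^2}$.

*Proof.* Put $D=E_{\mathcal B}^{-1}E_{\mathcal N}$. The KKT point is unique, and $\lambda^*$ is the vector of reduced costs. Choose unit vectors $\mathbf u,\mathbf v$ with $D\mathbf v=\chi\mathbf u$ and $D^\top\mathbf u=\chi\mathbf v$. Let $\mathbf e_1=(-\mathbf u,0)$, $\mathbf e_2=(0,\mathbf v)$ and $\tau=1/\chi$. Then
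$$\mathbf e_1+\tau\mathbf e_2\in\ker E,\qquad\mathbf e_2-\tau\mathbf e_1\in\operatorname{range}E^\top .$$
These relations and nondegeneracy give the hypotheses of Lemma 5.1. So $N_{\rm opt}\ge\chi^2$.

Since $\psi_\beta<\infty$, a test point with small residual has $(y,\eta)$ close to $(x^*,\lambda^*)$. By complementarity, $y_{\mathcal N}=0$ and $\eta_{\mathcal B}=0$. Using $Ex=b_0$ and $\mu-\lambda^*\in\operatorname{range}E^\top$, we get
$$y_{\mathcal B}-x^*_{\mathcal B}=\begin{pmatrix}I&D\end{pmatrix}(y-x),\qquad\eta_{\mathcal N}-\lambda^*_{\mathcal N}=\begin{pmatrix}-D^\top&I\end{pmatrix}(\eta-\mu).$$
Thus $d\le\sqrt{1+\chi^2}\,r$ for small $r$, and Theorem 3.1(a) applies. ∎

For the constraint $x=y$, condition (4.2) says exactly that $G_1+G_2$ is a multiple of the identity. The next theorem is therefore a converse to Theorem 4.2. It uses no auxiliary variables.

**Theorem 5.2.** Let $\ell\ge3$. Fix $\alpha\in(0,2)$, $\beta>0$ and $G_1,G_2\succeq0$ such that $G_1+G_2$ is not a multiple of the identity. Then there are convex quadratic programs with the constraint $x=y$ in $\mathbb R^\ell$, indexed by small $\tau>0$, for which
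$$N_{\rm opt}\ge\tau^{-2}\qquad\text{and}\qquad N(\alpha,\beta,G_1,G_2)\le C\tau^{-1}.$$
Here $C$ depends only on $\alpha,\beta,G_1,G_2$.

*Proof.* The matrix $M=\frac\beta\alpha I+G_1+G_2$ is positive definite and is not a multiple of $I$. So we can choose orthonormal coordinates with $M_{31}\ne0$. Let
$$f(x)=\frac\tau2x_3^2+\frac12\sum_{i\ge4}x_i^2\ \text{ on }\{x_2=\tau x_1\},\qquad g(y)=0\ \text{ on }\{y_2=0\},$$
with both functions equal to $+\infty$ elsewhere. Lemma 5.1 gives $N_{\rm opt}\ge\tau^{-2}$.

A step of the DP-GADMM is a linear map $T_\tau$, analytic in $\tau$ near $0$. It depends on $u$ only through $(G_1x,y,\lambda)$, so $\|T_\tau u\|\le C\|u\|_H$. By Lemma 2.1, $T_0$ is power bounded, and $G_1\Delta x^k$, $G_2\Delta y^k$ and $w_k$ tend to zero along its sequences. Monotonicity of $\partial g$ gives
$$\beta\|\Delta y^k\|^2\le\langle\Delta y^k,\alpha\beta w_k-G_2\Delta^2y^k\rangle .$$
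So $\Delta y^k\to0$, and then $\Delta u^k\to0$. It follows that $1$ is the only eigenvalue of $T_0$ on the unit circle, and that it is semisimple.

By analytic perturbation theory [19, Chapter II], an analytic similarity splits $T_\tau$ into two blocks. One has spectral radius bounded away from $1$. The other is $I+\tau\Theta+O(\tau^2)$ for a fixed matrix $\Theta$. We claim that every eigenvalue $\nu$ of $\Theta$ has negative real part. Granting this, $\|T_\tau^k\|\le Ce^{-c\tau k}$ for some $c>0$ and all small $\tau>0$. Then $v_{k+1}\le C'e^{-c\tau k}v_1$, which proves the theorem.

To prove the claim, take eigenvalues $\omega=1+\tau\nu_\tau$ of $T_\tau$ with $\nu_\tau\to\nu$, and complex unit eigenvectors $(x,y,\lambda)$. The equations (2.2) give
$$w=\omega x-y=\frac{\tau\nu_\tau}{\alpha\beta}(\beta y-\lambda),\qquad\xi=\lambda-\beta w-\tau\nu_\tau G_1x,\qquad\zeta=-\omega\lambda-\tau\nu_\tau G_2y .$$
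The subgradient conditions are
$$x_2=\tau x_1,\quad y_2=0,\quad\xi_1=-\tau\xi_2,\quad\xi_3=\tau\omega x_3,\quad\xi_i=\omega x_i\ (i\ge4),\quad\zeta_i=0\ (i\ne2).$$
Let $\tau\to0$ along a sequence on which the eigenvectors converge. In the limit, $x=y$ is supported on the coordinates $1$ and $3$, and $\lambda$ on the coordinate $2$. Dividing $w_2$, $\xi_1+\zeta_1$ and $\xi_3+\zeta_3$ by $\tau$ before passing to the limit, we obtain
$$\nu\lambda_2=-\alpha\beta x_1,\qquad\nu(Mx)_1=\lambda_2,\qquad\nu(Mx)_3=-x_3 .$$
These equations imply
$$\operatorname{Re}\nu\,\Big(\bar x^\top Mx+\frac{|\lambda_2|^2}{\alpha\beta}\Big)=-|x_3|^2 ,$$
where $\bar x$ is the complex conjugate of $x$. Suppose $\operatorname{Re}\nu\ge0$. Then $x_3=0$. Since $M_{31}\ne0$, the third equation gives $\nu x_1=0$. The second then gives $\lambda_2=0$, and the first gives $x_1=0$. This is impossible for a unit vector, so the claim holds. ∎

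## 6. Conclusions

Measured by the halving time, proximal terms can speed up the GADMM quadratically, and not more. Once auxiliary variables are allowed, the best halving time of (1.2) has exactly the order of the error bound constant, on every problem for which that constant is finite. This includes all solvable problems with piecewise linear subdifferentials. For the constraint $x=y$ in dimension at least three, a fixed pair of proximal matrices can give an unbounded gain over the tuned GADMM if and only if its sum is not a multiple of the identity.

The lower bounds concern the halving time and fixed positive semidefinite proximal terms. They make no claim about asymptotic rates after a long transient, or about indefinite or varying terms. The accelerated scheme converges for every $\theta\in(0,1]$, but our bound has the optimal order only when $\theta$ is within a constant factor of the reciprocal of the error bound constant.
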